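# The convex hull of the low-rank and diagonal precision matrix model and its minimax risk

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* convex hull; factor analysis; factor width; Kullback–Leibler loss; minimax risk; product of experts.

**Abstract.** A precision matrix follows the $r$-factor model if it is a diagonal matrix minus a positive semi-definite matrix of rank at most $r$. The Gaussian negative log-likelihood is convex in the precision matrix, but this model is not a convex set. We ask what its convex hull is, and how well a member of the hull can be estimated. We show that the hull is the interior of the cone generated by the matrices $vv^{\mathrm T}$ in which $v$ has at most $r+1$ nonzero entries. In dimension $p$, sums of $p-1$ one-factor matrices fill the hull up to closure, whereas order $p^2$ summands are needed for every fixed $r\ge2$. We then study estimation from $n$ observations under the symmetrized Kullback–Leibler loss. Over a wide range of regimes with $r\to\infty$, including $p\gg n$, the minimax risk over the hull is $\{2+o(1)\}\,p\,\{r\log(p/r)/n\}^{1/2}$. Maximum likelihood over the closed hull attains this risk, including the constant, with no condition on eigenvalues.

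## 1. INTRODUCTION

### 1.1 Brief review

A common way to estimate a large covariance matrix is to assume that it is a low-rank matrix plus a diagonal one. Bai & Li (2012) developed likelihood theory for this model in high dimensions, Khamaru & Mazumder (2019) studied its computation, and Drton, Sturmfels & Sullivant (2007) studied the polynomial equations that it satisfies. Convex methods usually replace the rank by a trace penalty (Chandrasekaran, Parrilo & Willsky, 2012; Saunderson et al., 2012).

Wu, Qin & Zhu (2018) kept the rank and worked with the precision matrix, in which the negative log-likelihood is convex. Their search space $\mathbf F^r$ consists of the positive definite matrices $D-L$, with $D$ diagonal and $L$ positive semi-definite of rank at most $r$. Assuming bounded eigenvalues, they gave a bound of order $p\max(r,\log p)/n$ for the squared Frobenius error. The search space is the only non-convex part of their fixed-rank problem. Their proofs get around this by noting that a segment joining two points of $\mathbf F^r$ lies in $\mathbf F^{2r}$. That observation says nothing about averages of many points, since the rank bound soon reaches $p$.

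Adding precision matrices amounts to multiplying normal densities, so such averages are also products of experts. Williams, Agakov & Felderhof (2001) examined products of one-factor experts with isotropic noise.

A separate literature concerns the *factor width* of a positive semi-definite matrix. This is the least $k$ for which the matrix is a sum of terms $vv^{\mathrm T}$, each $v$ having at most $k$ nonzero entries (Boman et al., 2005). Johnston, Moein & Plosker (2024) studied the number of terms required. Johnston et al. (2022) gave spectral conditions for small factor width. Their conditions cover projections of corank $k-1$, and one inclusion in our Theorem 1 can also be derived from that case by rescaling and averaging.

The closest statistical work is that of Soloff, Guntuboyina & Jordan (2020) on M-matrices, which have factor width at most two. They bounded the symmetrized Kullback–Leibler loss of the constrained maximum likelihood estimator by a multiple of $p\{(\log p)/n\}^{1/2}$, with the multiple depending on the largest population correlation. They also showed that this order is minimax when $p$ is at least a superlinear power of $n$. We know of no corresponding theory for larger factor width.

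### 1.2 Summary of this paper

We determine what remains of the low-rank and diagonal assumption after its search space is made convex. Section 2 sets up the problem.

In Section 3, we show that the convex hull of $\mathbf F^r$ is the interior of the cone of matrices with factor width at most $r+1$. We also bound the number of summands needed to generate this cone, which jumps from linear to quadratic in $p$ between one factor and two.

In Section 4, we study maximum likelihood over the cone. We determine the order of the minimax risk and, when $r$ diverges, its exact leading constant. Most of the technical work goes into the lower bound. The proofs are in the appendix.

## 2. LOW-RANK AND DIAGONAL MATRICES AND FACTOR WIDTH

### 2.1 Notations

The symmetric, positive semi-definite and positive definite $p\times p$ matrices are denoted by $\mathbf S^p$, $\mathbf S^p_+$ and $\mathbf S^p_{++}$. The members of $\mathbf S^p_+$ with rank at most $r$ form $\mathbf S^{p,r}_+$, and the diagonal members of $\mathbf S^p_{++}$ form $\mathbf D^p_{++}$.

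For $A\in\mathbf S^p$, we write $|A|$ for the determinant, and $\|A\|_F$ and $\|A\|_{op}$ for the Frobenius and operator norms. We write $\|A\|_3$ for the $\ell_3$ norm of the eigenvalues, and $A^\circ$ for $A$ with its diagonal set to zero.

A vector is *$k$-sparse* if it has at most $k$ nonzero entries. For a set $T$ of indices, $|T|$ is its size and $1_T$ is its indicator vector. The positive constants $c$ and $C$ may change from line to line.

### 2.2 Problem set-up

Let $x_1,\dots,x_n$ be independent $N(0,\Sigma_0)$ vectors in dimension $p$. Put $\Theta_0=\Sigma_0^{-1}$, $S=n^{-1}\sum_i x_ix_i^{\mathrm T}$ and
$$f(\Theta)=\operatorname{tr}(\Theta S)-\log|\Theta|,$$
with $f=\infty$ at singular matrices. Throughout,
$$1\le r\le p-1,\qquad k=r+1,\qquad \ell=k\log(ep/k).$$
Note that $k\le\ell\le p$. The three sets of interest are
$$
\begin{aligned}
\mathbf F^r&=\{\Theta\in\mathbf S^p_{++}\mid \Theta=D-L,\ D\in\mathbf D^p_{++},\ L\in\mathbf S^{p,r}_+\},\\
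\mathbf H^r&=\text{the convex hull of }\mathbf F^r,\\
\mathbf W^k&=\Big\{\textstyle\sum_i v_iv_i^{\mathrm T}\ \Big|\ \text{the sum is finite and each }v_i\text{ is }k\text{-sparse}\Big\}.
\end{aligned}
$$
The set $\mathbf W^k$ is a closed convex cone. A matrix belongs to $\mathbf F^r$ exactly when its inverse has the factor form $D^{-1}+RR^{\mathrm T}$, with $R$ of size $p\times r$.

The choice of the precision matrix as the parameter matters. Every positive definite matrix is a sum of one-factor *covariance* matrices, so taking the hull on the covariance side leaves no assumption at all.

We measure error by the Kullback–Leibler loss and its symmetrized version,
$$
\begin{aligned}
L_{KL}(\Theta,\Theta_0)&=\operatorname{tr}(\Sigma_0\Theta)-\log|\Sigma_0\Theta|-p,\\
L_S(\Theta,\Theta_0)&=L_{KL}(\Theta,\Theta_0)+L_{KL}(\Theta_0,\Theta)=\operatorname{tr}\{(\Theta-\Theta_0)(\Sigma_0-\Theta^{-1})\}.
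\end{aligned}
$$

## 3. THE CONVEX HULL OF THE SEARCH SPACE

### 3.1 The characterization

Consider first the one-factor matrix $\Theta=(I_p+\lambda\lambda^{\mathrm T})^{-1}$. Lagrange's identity gives
$$z^{\mathrm T}\Theta z=\frac{\sum_i z_i^2+\sum_{i<j}(\lambda_jz_i-\lambda_iz_j)^2}{1+\|\lambda\|^2}.$$
Although $\Theta$ may have no zero entries, each square involves at most two variables. This property is preserved by averaging. The first theorem shows that its analogue for $r$ factors describes the hull completely.

**Theorem 1.** *The convex hull $\mathbf H^r$ is the interior of $\mathbf W^{r+1}$.*

One consequence is that passing to the hull does not affect whether the likelihood is bounded.

**Corollary 1.** *Let $S\in\mathbf S^p$ be arbitrary, possibly indefinite. The following are equivalent:*

1. *$f$ is bounded below on $\mathbf F^r$;*
2. *$f$ has a unique minimizer on $\mathbf W^{r+1}$;*
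3. *every $(r+1)\times(r+1)$ principal submatrix of $S$ is positive definite.*

Robertson & Symons (2007) treated the existence problem in factor analysis for singular $S\in\mathbf S^p_+$. Corollary 1 also applies to matrices assembled pair by pair, such as polychoric correlation matrices, which need not be positive semi-definite.

### 3.2 The number of summands

Let $N(p,r)$ be the least $N$ such that every member of $\mathbf W^{r+1}$ is a sum of $N$ matrices from the closure of $\mathbf F^r$. Counting parameters suggests that $N(p,r)$ has order $p/r$. For fixed $r$, this is correct only when $r=1$.

**Theorem 2.** *We have $N(p,1)=p-1$. For $2\le r\le p-1$,*
$$\left\lfloor\frac{p-r+2}{4}\right\rfloor^2\le N(p,r)\le\frac{p(p+1)}2 .$$

The lower bound comes from a face of $\mathbf W^{r+1}$ on which every limit of $r$-factor matrices has rank at most one.

### 3.3 Discussion

Wu, Qin & Zhu (2018) presented their assumption as an analogue of sparsity. Theorem 1 gives this analogy an exact form. A Gaussian directed acyclic graphical model with at most $r$ parents per node has precision matrix
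$$\sum_j\sigma_j^{-2}(e_j-b_j)(e_j-b_j)^{\mathrm T},$$
in which $e_j$ is a coordinate vector and $b_j$ is $r$-sparse. This matrix lies in $\mathbf W^{r+1}$. Conversely, $vv^{\mathrm T}+\epsilon I_p$ is such a precision matrix whenever $v$ is $(r+1)$-sparse and $\epsilon>0$. Hence *models with $r$ latent factors and models with $r$ observed parents per variable have the same closed convex hull.*

Theorem 1 also identifies the normal distributions that are products of $r$-factor experts. For $r=1$, they are the walk-summable models of Malioutov, Johnson & Willsky (2006), by the description of width two in Boman et al. (2005).

## 4. PRECISION MATRIX ESTIMATION OVER THE CONVEX HULL

### 4.1 The estimation method

Replacing $\mathbf F^r$ by its closed convex hull gives
$$\widetilde\Theta_r=\operatorname*{arg\,min}_{\Theta\in\mathbf W^{r+1}}\{\operatorname{tr}(\Theta S)-\log|\Theta|\}.\tag{1}$$
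By Corollary 1, this estimator exists and is unique almost surely when $n>r$. It is equivariant under changes of the units of the variables, and it has no tuning parameter other than $r$.

**Remark 1.** *Problem (1) is a log-determinant semi-definite program with $\binom p{r+1}$ blocks of order $r+1$. Its size is polynomial in $p$ for fixed $r$. We make no claim that it is practical for large $r$.*

### 4.2 The upper bound

Define
$$\alpha_{n,p,r}=p(\ell/n)^{1/2},\qquad \beta_{n,p}=p^2/n.$$

**Theorem 3.** *There is an absolute constant $C$ such that, if $n\ge8\ell$, then every positive definite $\Theta_0\in\mathbf W^{r+1}$ satisfies*
$$\mathrm E\,L_S(\widetilde\Theta_r,\Theta_0)\le C\min(\alpha_{n,p,r},\beta_{n,p}).$$
*If $\ell/n\to0$ and $p/r\to\infty$, the risk is at most $\{2+o(1)\}\alpha_{n,p,r}$, uniformly over these $\Theta_0$.*

Thus the loss per variable vanishes whenever $n\gg r\log(ep/r)$, however ill-conditioned $\Theta_0$ may be.

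**Remark 2.** *The proof starts from the same optimality inequality as that of Soloff, Guntuboyina & Jordan (2020). We control relative errors along sparse directions where they control entrywise errors. This is why no correlation factor appears in our bound.*

### 4.3 The minimax risk

Let
$$\mathcal R_{n,p,r}=\inf_{\widehat\Theta}\ \sup_{\Theta_0\in\mathbf H^r}\mathrm E\,L_S(\widehat\Theta,\Theta_0),$$
in which the infimum is over all positive definite estimators. We consider sequences $(n,p,r)$ satisfying two conditions.

**Condition 1.** *Both $n$ and $p$ tend to infinity, and $\ell/n\to0$.*

**Condition 2.** *Either $\log p=O(r)$, or $n\le p^{2-c_0}$ for a constant $c_0>0$.*

Condition 2 always holds in the high-dimensional case $n=O(p)$.

**Theorem 4.** *Under Conditions 1 and 2, the ratio $\mathcal R_{n,p,r}/\min(\alpha_{n,p,r},\beta_{n,p})$ is eventually bounded away from zero and infinity. If also $r\to\infty$ and $n\ell/p^2\to0$, then*
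$$\mathcal R_{n,p,r}=\{2+o(1)\}\,p\left\{\frac{r\log(p/r)}n\right\}^{1/2},\tag{2}$$
*and $\widetilde\Theta_r$ is asymptotically minimax.*

The requirement $n\ell/p^2\to0$ says that $\alpha_{n,p,r}=o(\beta_{n,p})$.

The constant can be explained informally as follows. There are about $e^\ell$ essentially different sparse directions, and $\chi^2_n/n$ falls below $1-\eta$ with probability about $e^{-n\eta^2/4}$. Chance alone therefore lowers some sparse sample variances by the fraction $\eta=2(\ell/n)^{1/2}$, and a genuine term $\eta vv^{\mathrm T}$ is hidden among these accidents. A matrix of trace $p$ has room for $p/\eta$ such terms. Missing each one costs $\eta^2$, for a total of $p\eta$.

The difficulty in proving this is that there are many more terms than variables. The terms overlap heavily, and they affect the covariance matrix through an inverse.

**Remark 3.** *In the setting of (2), the proof also places the minimax risk for $L_{KL}$ between $\{1-o(1)\}\alpha_{n,p,r}$ and $\{2+o(1)\}\alpha_{n,p,r}$.*

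### 4.4 Discussion

The set $\mathbf F^r$ has order $pr$ parameters, which corresponds to a loss of order $r/n$ per variable. Up to a logarithm, the loss per variable in (2) is the square root of this. Once $n\ell\ge p^2$, the risk over the hull has the same order, $p^2/n$, as it has with no structural assumption.

Every convex class of precision matrices containing $\mathbf F^r$ also contains $\mathbf H^r$, so the lower bounds apply to every such class. They concern the worst case over the class. They do not imply that a convex method must be slow when $\Theta_0$ lies in $\mathbf F^r$ itself.

## 5. CONCLUSION

We have identified the convex hull of the low-rank and diagonal model with the interior of a factor-width cone. We have also shown that maximum likelihood over this cone is rate optimal, and that it attains the exact minimax constant in the regime of (2).

The upper bound extends to some latent variable graphical models. Suppose that $\Theta_0=D-L$ is positive definite, with $L\in\mathbf S^{p,r}_+$ and with $D\in\mathbf W^s$ no longer diagonal. Write $D=AA^{\mathrm T}$, where $A$ has $s$-sparse columns, and let $A^+$ be its Moore–Penrose inverse. Then $B=A^+L(A^+)^{\mathrm T}$ has rank at most $r$ and eigenvalues in $[0,1]$, and $\Theta_0=A(I-B)A^{\mathrm T}$. The matrix $I-B$ is a limit of $r$-factor precision matrices, so Theorem 1 gives $\Theta_0\in\mathbf W^{s(r+1)}$. Theorem 3 then applies with width $\min\{s(r+1),p\}$, whether or not $D$ and $L$ are identifiable.

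We have not determined the exact constant for fixed $r$ or for the unsymmetrized loss, nor the rate when Condition 2 fails.

## APPENDIX

### Proof of Theorem 1

The set $\mathbf F^r$ is closed under multiplication by positive scalars, so $\mathbf H^r$ consists of the finite sums of its members.

Symmetric matrices near $I_p$ are diagonally dominant. They are therefore nonnegative combinations of the matrices $e_ie_i^{\mathrm T}$ and $(e_i\pm e_j)(e_i\pm e_j)^{\mathrm T}$, and so $I_p$ is interior to $\mathbf W^k$. It follows that $\Theta$ is interior to $\mathbf W^k$ if and only if $\Theta-\epsilon I_p\in\mathbf W^k$ for some $\epsilon>0$.

If $\Theta\in\mathbf F^r$, then $\Theta-\epsilon I_p\in\mathbf F^r$ for small $\epsilon$. Lemma 1 gives $\mathbf F^r\subset\mathbf W^k$. Thus $\mathbf F^r$, and with it $\mathbf H^r$, lies in the interior of $\mathbf W^k$.

Conversely, an interior point is a finite sum of matrices $vv^{\mathrm T}+\epsilon I_p$, with $v$ being $k$-sparse and $\epsilon>0$. Choose a set $T$ of size $k$ containing the support of $v$. Then $L=\|v\|^2\operatorname{diag}(1_T)-vv^{\mathrm T}$ belongs to $\mathbf S^{p,r}_+$, and
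$$vv^{\mathrm T}+\epsilon I_p=\{\epsilon I_p+\|v\|^2\operatorname{diag}(1_T)\}-L\in\mathbf F^r.\tag{3}$$
This proves the reverse inclusion. ∎

### Proof of Corollary 1

Under statement 3, there is $c>0$ such that $v^{\mathrm T}Sv\ge c\|v\|^2$ for all $k$-sparse $v$. Hence $f(\Theta)\ge c\operatorname{tr}\Theta-\log|\Theta|$ on $\mathbf W^k$. The sublevel sets of $f$ in $\mathbf W^k$ are compact, and strict convexity gives statement 2.

Statement 2 implies statement 1 by Theorem 1.

If statement 3 fails, some nonzero $k$-sparse $v$ has $v^{\mathrm T}Sv\le0$. By (3), $I_p+tvv^{\mathrm T}\in\mathbf F^r$ for $t>0$, and $f(I_p+tvv^{\mathrm T})\to-\infty$ as $t\to\infty$. So statement 1 fails. ∎

### Proof of Theorem 2

*The case $r=1$.* Given a member of $\mathbf W^2$, assign each of its rank-one terms to a pair $j<j'$ containing its support. Grouping the terms by $j$ gives $p-1$ positive semi-definite matrices. The $j$th of these is diagonal outside row and column $j$.

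After adding $\epsilon I_p$, such a matrix is the precision matrix of variables that are conditionally independent given variable $j$. Its inverse is then a matrix of rank one plus a nonnegative diagonal matrix. Each of the $p-1$ matrices therefore lies in the closure of $\mathbf F^1$, and $N(p,1)\le p-1$.

The reverse inequality is trivial for $p=2$. For $p\ge3$ we use a classical Perron–Frobenius argument. Take a strictly diagonally dominant $\Theta$ with all entries positive. If $D-L$ is close to $\Theta$, all off-diagonal entries of $L$ are negative. The smallest eigenvalue of $L$ is then simple, so its rank is at least $p-1$. Hence $\Theta$ is outside the closure of $\mathbf F^{p-2}$, which contains every sum of $p-2$ matrices from the closure of $\mathbf F^1$.

*The case $r\ge2$.* The upper bound follows from (3) and Carathéodory's theorem for cones.

For the lower bound, let $s=\lfloor(p-r+2)/4\rfloor$, and assume $s\ge1$. Choose a set $K$ of $k-3$ indices, together with further distinct indices $a_1,\dots,a_s$, $b_1,\dots,b_s$ and $c_1,\dots,c_{2s}$. Let
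$$\mathcal T=\{K\cup\{a_i,b_j,c_{i+j}\}\mid 1\le i,j\le s\}.$$
Two different members of $\mathcal T$ share at most $k-2$ indices. With $\bar z=k^{-1}\sum_iz_i$, define $Q\in\mathbf S^p$ by
$$
\begin{aligned}
z^{\mathrm T}Qz={}&k\|z\|^2-\Big(\sum_i z_i\Big)^2+\sum_{i\in K}(z_i-\bar z)^2\\
&+\Big(\sum_i z_{a_i}-\bar z\Big)^2+\Big(\sum_i z_{b_i}-\bar z\Big)^2+\Big(\sum_i z_{c_i}-\bar z\Big)^2\\
&+\Big(\sum_i iz_{a_i}+\sum_i iz_{b_i}-\sum_i iz_{c_i}\Big)^2.
\end{aligned}
$$
For $k$-sparse $z$, the first two terms together are nonnegative, and they vanish only if $z$ is a multiple of $1_T$ with $|T|=k$. For a nonzero such $z$, the remaining terms vanish exactly when $T\in\mathcal T$.

We claim that any nonzero $\Theta$ in the closure of $\mathbf F^r$ with $\operatorname{tr}(Q\Theta)=0$ is a multiple of $1_T1_T^{\mathrm T}$ for one $T\in\mathcal T$.

First take $\Theta=D-L\in\mathbf F^r$, with the vectors $v_T$ of Lemma 1. For any $T$ of size $k$, the kernel of $L$ contains a nonzero vector supported in $T$. Hence some $i\in T$ has $d_i\le\|\Theta\|_{op}$. Also $d_j\ge\Theta_{jj}$ for every $j$. For $j\notin T$ and $T'=(T\setminus\{i\})\cup\{j\}$, Lemma 1 gives
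$$(v_{T'})_j^2=\frac{d_j}{d_i}(v_T)_i^2\ge\frac{\Theta_{jj}}{\|\Theta\|_{op}}(v_T)_i^2.\tag{4}$$

Now let $\Theta$ be as in the claim, and approximate it from $\mathbf F^r$. The terms in Lemma 1 are bounded, because their traces sum to the trace of the matrix. Along a subsequence they converge, and the index $i$ chosen for each $T$ is constant. The decomposition and the inequality in (4) thus hold for $\Theta$.

Since $\operatorname{tr}(Q\Theta)=0$, the remainder in $\mathbf W^r$ is zero, and each nonzero $v_T$ is a multiple of $1_T$ with $T\in\mathcal T$. Fix such a $T$. If $\Theta_{jj}>0$ for some $j\notin T$, then (4) gives $v_{T'}\ne0$. So $T'\in\mathcal T$, although $|T\cap T'|=k-1$. This contradiction proves the claim.

Finally, let $\Theta^*=\sum_{T\in\mathcal T}1_T1_T^{\mathrm T}$. We have $\operatorname{tr}(Q\Theta^*)=0$, and $\operatorname{tr}(Q\,\cdot)\ge0$ on $\mathbf W^k$. The claim therefore applies to every nonzero summand in a representation of $\Theta^*$. Each summand contributes to just one of the $s^2$ positive entries $\Theta^*_{a_ib_j}$, so at least $s^2$ are needed. ∎

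### Proof of Theorem 3

Write $\widetilde\Theta=\widetilde\Theta_r$, and let $\gamma_k$ and $\kappa$ be as in Lemma 2. The optimality condition for (1) is
$$\operatorname{tr}\{(S-\widetilde\Theta^{-1})(\Theta-\widetilde\Theta)\}\ge0\qquad\text{for all }\Theta\in\mathbf W^k.$$
Taking $\Theta=0$, $2\widetilde\Theta$ and $\Theta_0$ gives $\operatorname{tr}(\widetilde\Theta S)=p$ and
$$L_S(\widetilde\Theta,\Theta_0)\le\operatorname{tr}\{(\widetilde\Theta-\Theta_0)(\Sigma_0-S)\}.\tag{5}$$
Summing $v^{\mathrm T}\Sigma_0v\le\kappa\,v^{\mathrm T}Sv$ over a sparse decomposition of $\widetilde\Theta$ gives $\operatorname{tr}(\widetilde\Theta\Sigma_0)\le\kappa p$. As $\mathrm E\operatorname{tr}(\Theta_0S)=p$, the risk is at most $p\,\mathrm E(\kappa-1)$.

Since $1/\kappa\ge1-\gamma_k$, we have $\kappa-1\le\gamma_k\kappa\le\gamma_k+\gamma_k^2\kappa$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\mathrm E\,L_S(\widetilde\Theta,\Theta_0)\le p\,\mathrm E\gamma_k+Cp\ell/n.$$
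Lemma 2 now yields both bounds involving $\alpha_{n,p,r}$.

It remains to treat the case $\beta_{n,p}<\alpha_{n,p,r}$, in which $n>p^2/\ell\ge p$. Put $A=\Sigma_0^{1/2}\widetilde\Theta\Sigma_0^{1/2}$ and $W=\Sigma_0^{-1/2}S\Sigma_0^{-1/2}$. Then $L_S=\|(A-I_p)A^{-1/2}\|_F^2$, and the right side of (5) is at most $L_S^{1/2}\|A^{1/2}(I_p-W)\|_F$. Therefore
$$L_S\le\gamma_p^2\operatorname{tr}A\le p\kappa\gamma_p^2.$$
Lemma 2, applied also with $p$ in place of $k$, bounds the expectation by $Cp^2/n$. ∎

### Proof of Theorem 4

The upper bounds follow from Theorem 3. For the lower bounds, passing to subsequences reduces the problem to the three cases below.

The first two cases use Lemma 3 on the first $kq$ coordinates, where $q=\lfloor p/k\rfloor$, and we write $h=k\log q$. The other coordinates are taken to be independent standard normal variables. They carry no information, and marginalizing an estimated distribution cannot increase either loss. When $q\to\infty$, we have $kq/p\to1$.

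*Case 1: $r\to\infty$ and $n\ell/p^2\to0$.* Here $\ell=o(p)$, so $q\to\infty$ and $h\sim\ell\sim r\log(p/r)$. Fix $\epsilon\in(0,1)$ and take
$$m=\lfloor(1-\epsilon)kq(n/h)^{1/2}/2\rfloor.$$
The first two requirements in (6) below hold. For the third, note that $mh/p^2=O\{(n\ell)^{1/2}/p\}\to0$. If $\log p=O(k)$, then $q^{C/k}$ is bounded. If $k<\log p$ and $n\le p^{2-c_0}$, then $q^{C/k}mh/p^2\le p^{-c_0/2+o(1)}$. These two possibilities cover Condition 2.

Lemma 3 gives
$$\mathcal R_{n,p,r}\ge\left\{\frac{2(1-\epsilon)}{1+\epsilon}-o(1)\right\}\alpha_{n,p,r},$$
and half of this bound for $L_{KL}$. Letting $\epsilon\downarrow0$ proves (2) and Remark 3.

*Case 2: $n\ell\ge cp^2$.* Here $n\ge cp$, and Condition 2 implies $\log p=O(k)$. Suppose that $\rho=\mathcal R_{n,p,r}/\beta_{n,p}$ tends to zero, and put $\zeta=\max(\rho^{1/2},p^{-1/2})$.

In the construction, replace $k$ by $\min(k,\lfloor\zeta p\rfloor)$. This only shrinks the class. With the new $k$, we have $q\to\infty$, $\log p=O(k)$, $h/n\to0$ and $nh\ge c\zeta p^2$. Consequently $m=\lfloor\zeta p^2/h\rfloor$ tends to infinity and satisfies (6) with $\epsilon=1/2$. Lemma 3 gives $\rho\ge2\zeta$ eventually, which contradicts $\rho\le\zeta^2$ and $\zeta\to0$.

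*Case 3: $r$ is constant.* Condition 2 now gives $n\le p^{2-c_0}$, and a standard packing argument suffices. Let $t=\lceil C_0(n/\log p)^{1/2}\rceil$ and $b=\lfloor p/(2t)\rfloor$. Consider the matrices
$$\Theta=I+\frac1{2t}\begin{pmatrix}0&P\\P^{\mathrm T}&0\end{pmatrix},$$
padded with an identity block, in which $P$ is a $t\times t$ array of $b\times b$ permutation matrices. They belong to $\mathbf H^1\subset\mathbf H^r$ and have eigenvalues in $[1/2,3/2]$.

There are at least $(b/e)^{t^2b}$ arrays. At most $(2b^{1/2})^{t^2b}$ of them share half or more of their ones with a given array. Greedy selection therefore gives a family with $b/2\le\|\Theta-\Theta'\|_F^2\le b$ for distinct members, whose log-cardinality is at least
$$t^2b\log\{b^{1/2}/(2e)\}\ge cC_0^2nb.$$
Here $c$ depends only on $c_0$. The Kullback–Leibler divergence between any two of the sample distributions is at most $2nb$. For large $C_0$, Fano's inequality shows that every rule for identifying the member has average error probability at least $1/2$.

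For any positive definite $\widehat\Theta$ and any two distinct members,
$$L_{KL}(\Theta,\widehat\Theta)+L_{KL}(\Theta',\widehat\Theta)\ge2\log\Big|\frac{\Theta+\Theta'}2\Big|-\log|\Theta|-\log|\Theta'|\ge c'b,$$
by strong concavity of the log-determinant on this range. So at most one member is within loss less than $c'b/2$ of $\widehat\Theta$. Hence $\mathcal R_{n,p,r}\ge c'b/4$, which has order $\alpha_{n,p,r}$. ∎

## Lemmas and proof of lemmas

Lemma 1 underlies Theorems 1 and 2, and Lemma 2 underlies Theorem 3. Lemma 3 is the lower bound used in Theorem 4. It depends on Lemma 4, which depends on Lemma 5.

**Lemma 1.** *Let $\Theta=D-L\in\mathbf F^r$, with $D=\operatorname{diag}(d_1,\dots,d_p)$. Then*
$$\Theta=\sum_{|T|=k}v_Tv_T^{\mathrm T}+\Theta',$$
*where $\Theta'\in\mathbf W^r$ and $v_T$ is supported in $T$. Moreover, there is a function $\pi$ on sets of size $r$ such that $(v_T)_i^2=d_i\,\pi(T\setminus\{i\})$ for all $i\in T$.*

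*Proof.* Write $\Sigma=\Theta^{-1}=D^{-1}+RR^{\mathrm T}=AA^{\mathrm T}$, where $A=(D^{-1/2},R)$ has $p+r$ columns. We have $|\Sigma+zz^{\mathrm T}|-|\Sigma|=|\Sigma|\,z^{\mathrm T}\Theta z$. Applying the Cauchy–Binet formula to both determinants on the left gives
$$z^{\mathrm T}\Theta z=|\Sigma|^{-1}\sum_K\det(A_K,z)^2,$$
in which $K$ runs over the sets of $p-1$ columns of $A$. If $K$ includes column $j$ of $D^{-1/2}$, the linear form $\det(A_K,z)$ does not involve $z_j$.

If $K$ omits a column of $R$, it includes at least $p-r$ columns of $D^{-1/2}$, and the form is $r$-sparse. These terms make up $\Theta'$.

Otherwise, $K$ consists of all columns of $R$ and the columns of $D^{-1/2}$ outside some set $T$ of size $k$. This term defines $v_T$. Expanding the determinant gives the stated formula with
$$\pi(U)=|\Sigma|^{-1}\det(R_U)^2\prod_{j\notin U}d_j^{-1},$$
where $R_U$ consists of the rows of $R$ indexed by $U$. ∎

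**Lemma 2.** *With maxima over nonzero $k$-sparse vectors, let*
$$\gamma_k=\max_v\left|\frac{v^{\mathrm T}Sv}{v^{\mathrm T}\Sigma_0v}-1\right|,\qquad\kappa=\max_v\frac{v^{\mathrm T}\Sigma_0v}{v^{\mathrm T}Sv}.$$
*The following hold uniformly in $\Sigma_0\in\mathbf S^p_{++}$.*

1. *If $n\ge\ell$, then $\mathrm E\gamma_k^4\le C(\ell/n)^2$.*
2. *If $\ell/n\to0$ and $p/k\to\infty$, then $\mathrm E\gamma_k\le\{2+o(1)\}(\ell/n)^{1/2}$.*
3. *If $n\ge8\ell$, then $\mathrm E\kappa^2\le C$.*

*Proof.* For each of the at most $e^\ell$ sets $T$ of size $k$, let $W_T$ be the corresponding block of $S$, whitened by the same block of $\Sigma_0$. Then $nW_T$ is a standard Wishart matrix, $\gamma_k=\max_T\|W_T-I_k\|_{op}$ and $\kappa=\max_T\|W_T^{-1}\|_{op}$.

For $\epsilon\le1/4$, the unit sphere has an $\epsilon$-net of size at most $(3/\epsilon)^k$. For symmetric $A$, the maximum of $|u^{\mathrm T}Au|$ over the net is at least $(1-2\epsilon)\|A\|_{op}$ (Vershynin, 2018, Chapter 4). Lemma 1 of Laurent & Massart (2000) gives
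$$\Pr\{|\chi_n^2/n-1|>2(y/n)^{1/2}+2y/n\}\le2e^{-y}.$$
Let $y_0=\ell+k\log(6/\epsilon)$. By a union bound, $(1-2\epsilon)\gamma_k$ is stochastically dominated by
$$2\{(y_0+Z)/n\}^{1/2}+2(y_0+Z)/n,$$
where $Z$ is standard exponential. Taking $\epsilon=1/4$ proves part 1. In part 2, $y_0+1\sim\ell$ for each fixed $\epsilon$, so the result follows from Jensen's inequality on letting $\epsilon\downarrow0$.

For part 3, let $s=\lceil\ell\rceil\ge k$, and let $u$ be independent and uniform on the unit sphere. The variable $u^{\mathrm T}W_T^{-1}u$ is distributed as $n/\chi^2_{n-k+1}$. Keeping only the top eigenvalue of $W_T^{-1}$ gives
$$\mathrm E\|W_T^{-1}\|_{op}^s\ \mathrm Eu_1^{2s}\le\prod_{i=1}^s\frac n{n-k+1-2i}\le2^s.$$
Also
$$\mathrm Eu_1^{2s}=\prod_{i=0}^{s-1}\frac{1+2i}{k+2i}\ge\binom{k+s-1}s^{-1}\ge4^{-s}.$$
Summing over $T$ gives $\mathrm E\kappa^s\le(8e)^s$, and $s\ge2$. ∎

### The prior used in Lemmas 3–5

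Fix $\epsilon\in(0,1)$. Let $p=kq$, where the integers $k$ and $q$ tend to infinity, and let $h=k\log q$. Suppose that the integer $m\ge1$ satisfies
$$\frac hn\to0,\qquad2m\Big(\frac hn\Big)^{1/2}\le(1-\epsilon)p,\qquad q^{C/k}\,\frac{mh}{p^2}\to0\ \text{ for every fixed }C.\tag{6}$$
In particular, $m\le p^2$ eventually, and so $m2^k=e^{o(h)}$. Put
$$n'=\lceil(1+\epsilon)n\rceil,\qquad\eta=2(h/n')^{1/2},\qquad V=m\eta^2=4mh/n'.$$

Divide the coordinates into $k$ groups of size $q$. A *spike* is a vector with exactly one nonzero entry in each group, equal to $\pm k^{-1/2}$. Let $\mathbf v=(v_1,\dots,v_m)$ consist of independent uniform spikes, and define
$$\Delta=\eta\sum_{i=1}^m(v_iv_i^{\mathrm T}-I_p/p),\qquad\Theta=I_p+\Delta,\qquad\Sigma=\Theta^{-1}.$$
Since $m\eta\le(1-\epsilon)p$, we have $\Theta-\epsilon I_p\in\mathbf W^k$. Hence $\Theta\in\mathbf H^{k-1}$, and
$$\|\Sigma\|_{op}\le1/\epsilon,\qquad\Sigma=I_p-\Delta\Sigma=I_p-\Delta+\Delta^2\Sigma.\tag{7}$$

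The matrices $A_i=v_iv_i^{\mathrm T}-I_p/p$ have mean zero and trace zero. They satisfy $\mathrm EA_i^2=(p^{-1}-p^{-2})I_p$ and $\operatorname{tr}A_i^4\le1$. Expanding the powers of $\Delta$, and using $\operatorname{tr}(A_1A_2A_1A_2)\le\operatorname{tr}(A_1^2A_2^2)$, we obtain
$$\mathrm E\|\Delta\|_F^2=(1-1/p)V,\qquad\mathrm E\operatorname{tr}\Delta^4\le\eta^4(m+3m^2/p)=o(V),\qquad\mathrm E\|\Delta\|_3^3=o(V).\tag{8}$$
The last estimate follows from the first two by the Cauchy–Schwarz inequality.

Given $\mathbf v$, the observations are independent $N(0,\Sigma)$ vectors. We write $\mathcal I(\cdot\,;\cdot)$ for mutual information, and $\mathcal I_j=\mathcal I(\mathbf v;x_1,\dots,x_j)$.

**Lemma 3.** *Under this prior, uniformly over estimators based on $n$ observations,*
$$\mathrm E\,L_{KL}(\widehat\Theta,\Theta)\ge\{1/2-o(1)\}V,\qquad\mathrm E\,L_S(\widehat\Theta,\Theta)\ge\{1-o(1)\}V.$$

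*Proof.* We use the link between information increments and prediction risk (Haussler & Opper, 1997). Deducing the failure of estimation from linear growth of information is also familiar from work on all-or-nothing transitions, such as Niles-Weed & Zadik (2020).

For $y\ge\epsilon-1$, we have $|\log(1+y)-y+y^2/2|\le C|y|^3$. Thus (7) and (8) give
$$\mathrm E\log|\Sigma|=V/2+o(V),\qquad\mathrm E\operatorname{tr}(\Sigma-I_p)=V+o(V).$$
Mutual information is at most the mean divergence from any fixed distribution. Using $N(0,I_p)$,
$$\mathcal I_n\le\tfrac n2\,\mathrm E\{\operatorname{tr}(\Sigma-I_p)-\log|\Sigma|\}=\{1+o(1)\}nV/4.$$
Lemma 4 gives $\mathcal I_{n'}\ge\{1-o(1)\}n'V/4$.

The increment $\mathcal I_{j+1}-\mathcal I_j$ is the differential entropy of $x_{j+1}$ given $x_1,\dots,x_j$, minus its entropy given $\mathbf v$. By exchangeability, it is nonincreasing in $j$. Therefore
$$\mathcal I_{n+1}-\mathcal I_n\ge\frac{\mathcal I_{n'}-\mathcal I_n}{n'-n}\ge V/4-o(V).$$

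Let a bar denote the posterior mean given $x_1,\dots,x_n$. The normal distribution maximizes entropy for a given covariance matrix, so
$$\mathrm E\log|\bar\Sigma|-\mathrm E\log|\Sigma|\ge2(\mathcal I_{n+1}-\mathcal I_n)\ge V/2-o(V).\tag{9}$$
In particular, $\mathrm E\log|\bar\Sigma|\ge V-o(V)$.

By (7), (8) and Jensen's inequality, each of $\mathrm E\|\bar\Delta\|_3^3$, $\mathrm E\|\bar\Sigma-I_p\|_3^3$ and $\mathrm E\|\bar\Sigma-I_p+\bar\Delta\|_F^2$ is $o(V)$. The inequality $\log(1+y)\le y-y^2/2+y^3/3$ then gives
$$\mathrm E\log|\bar\Sigma|\le V-\tfrac12\mathrm E\|\bar\Delta\|_F^2+o(V).$$
Hence $\mathrm E\|\bar\Delta\|_F^2=o(V)$, and consequently $\mathrm E\log|\bar\Theta|=o(V)$.

Minimizing the posterior expected loss shows that $\mathrm E\,L_{KL}(\widehat\Theta,\Theta)$ is at least the left side of (9). In the same way,
$$\mathrm E\,L_{KL}(\Theta,\widehat\Theta)\ge\mathrm E\log|\bar\Theta|-\mathrm E\log|\Theta|=V/2+o(V).$$
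Adding the two bounds finishes the proof. ∎

For a spike $v$ with support $T$ and a subset $U\subset T$, let $v^U$ agree with $v$ on $U$ and vanish elsewhere. For another spike $w$, define
$$J(w)=|T\cap\operatorname{supp}w|,\qquad\phi_U(w)=(v^U)^{\mathrm T}(ww^{\mathrm T})^\circ v^U.$$

**Lemma 4.** *We have $\mathcal I_{n'}\ge\{1-o(1)\}mh$.*

*Proof.* We test for one spike while treating the others as noise, as in threshold decoding of superposition codes (Joseph & Barron, 2014). In this proof, $S$ is the sample covariance matrix of $n'$ observations.

*Step 1: removing the effect of the matrix inverse.* Write $\Sigma=I_p-\Delta^\circ+\Xi$, where $\Xi=\Delta^2\Sigma-(\Delta-\Delta^\circ)$. Since $\mathrm E\|\Delta-\Delta^\circ\|_F^2\le V/k$, (7) and (8) give $\mathrm E\|\Xi\|_F^2=o(V)$. We can therefore choose $\sigma>0$ such that
$$n'\sigma^2\to0,\qquad\mathrm E\|\Xi\|_F^2/\sigma^2=o(n'V)=o(mh).$$

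Introduce an artificial observation $Y=\Xi+\sigma G$, where $G$ is an independent matrix of independent standard normal entries. Then $\mathcal I(\mathbf v;Y)\le\mathrm E\|\Xi\|_F^2/(2\sigma^2)=o(mh)$. The spikes are independent, and $S$ and $Y$ are conditionally independent given $\mathbf v$. Hence
$$m\,\mathcal I(v_1;S,Y)\le\mathcal I(\mathbf v;S,Y)\le\mathcal I_{n'}+o(mh).$$
It suffices to show that $\mathcal I(v_1;S,Y)\ge\{1-o(1)\}h$.

From $(S,Y)$ we can compute
$$M=\frac{I_p-S+Y}\eta=\sum_{i=1}^m(v_iv_i^{\mathrm T})^\circ+\Gamma,\qquad\text{where }\ \Gamma=\frac{\Sigma-S+\sigma G}\eta.$$
Let $H$ be a symmetric matrix, possibly depending on $\mathbf v$, with rank at most two, $\|H\|_F\le1$, and $\tau=\operatorname{tr}(H\Sigma H\Sigma)$ bounded by a constant. Uniformly in $|\theta|\le2h$,
$$\log\mathrm E\{e^{\theta\operatorname{tr}(H\Gamma)}\mid\mathbf v\}=\frac{\theta^2\tau}{4h}+o(h).\tag{10}$$
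To see this, let $\lambda_j$ be the eigenvalues of $\Sigma^{1/2}H\Sigma^{1/2}$, and put $y_j=2\theta\lambda_j/(n'\eta)=O(\eta)$. The left side of (10) equals
$$\frac{n'}2\sum_j\{y_j-\log(1+y_j)\}+\frac{\theta^2\sigma^2\|H\|_F^2}{2\eta^2},$$
and we have $\eta\to0$, $n'\eta^2=4h$ and $n'\sigma^2\to0$.

*Step 2: a test for one spike.* Fix $\delta\in(0,1/4)$. Say that a spike $v$ *passes* if, for every $U\subset\operatorname{supp}v$, the vector $u=v^U$ satisfies
$$\big|u^{\mathrm T}Mu-\|u\|^4\big|\le\delta,\qquad\big|u^{\mathrm T}Su-\|u\|^2\big|\le\delta.\tag{11}$$

Given $\mathbf v$ and $v$, each ratio $u^{\mathrm T}Su/u^{\mathrm T}\Sigma u$ with $u\ne0$ is distributed as $\chi^2_{n'}/n'$. So, except with probability $2^{k+1}e^{-cn'}=o(e^{-h})$,
$$|u^{\mathrm T}(S-\Sigma)u|\le(\delta/4)\,u^{\mathrm T}\Sigma u\qquad\text{for all }u=v^U.\tag{12}$$

*Step 3: $v_1$ passes with probability tending to one.* Take $v=v_1$. Let $\Sigma_-=(\Theta-\eta v_1v_1^{\mathrm T})^{-1}$ and $B=\{(\Sigma_--I_p)^2\}^{1/2}$. Both are independent of $v_1$. We have $\|\Sigma-\Sigma_-\|_{op}\le\eta/\epsilon^2$ and $\|B\|_{op}\le1/\epsilon$. By (7) and (8),
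$$\mathrm E\operatorname{tr}B\le(pV)^{1/2}/\epsilon+p\eta/\epsilon^2=o(p).$$

If $j_g$ is the coordinate that $v_1$ selects in group $g$, then
$$\max_U\|B^{1/2}v^U\|\le k^{-1/2}\sup_{\|z\|\le1}\sum_{g=1}^k|(B^{1/2}z)_{j_g}|.$$
Condition on $B$. For fixed $z$, the sum has mean at most $(p\|B\|_{op})^{1/2}/q$. Let $s_1,\dots,s_k$ be independent random signs. By symmetrization and contraction (Ledoux & Talagrand, 1991), the expected supremum of the centered sum is at most
$$2\,\mathrm E\Big\|B^{1/2}\sum_gs_ge_{j_g}\Big\|\le2(\operatorname{tr}B/q)^{1/2}.$$
Thus
$$\mathrm E\max_U\|B^{1/2}v^U\|\le(\epsilon q)^{-1/2}+2(\mathrm E\operatorname{tr}B/p)^{1/2}\to0.$$
It follows that $\max_U|(v^U)^{\mathrm T}(\Sigma-I_p)v^U|\to0$ in probability. Together with (12), this gives the second requirement in (11).

For the first requirement, with $u=v^U$,
$$u^{\mathrm T}Mu-\|u\|^4=-\frac{|U|}{k^2}+\sum_{i\ge2}\phi_U(v_i)+u^{\mathrm T}\Gamma u.$$
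The first term is at most $1/k$ in size. With probability tending to one, $J(v_i)\le k/2$ for all $i\ge2$, by Lemma 5, and $u^{\mathrm T}\Sigma u\le2$ for all $U$. On this event, each of the other two terms exceeds $\delta/3$ in size with probability at most $e^{-ch}$. This follows from Markov's inequality with Lemma 5 and (10), respectively. A union bound over the $2^k=e^{o(h)}$ sets $U$ completes the step.

*Step 4: a fixed spike rarely passes.* Fix a spike $v$ with support $T$. We discard three events:

- the failure of (12);
- the event that $J(v_i)>k/2$ for two different indices $i$;
- the event that $\sum_{j\ne i}\phi_U(v_j)<-\delta$ for some $i$ and $U$.

Each has probability at most $e^{-h+o(h)}$. For the second, use part 1 of Lemma 5 and independence. For the third, use part 2 with $C=1/\delta$ and a union bound.

Suppose that $v$ passes and none of these events occurs. By (11) and (12),
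$$\big|u^{\mathrm T}\Sigma u-\|u\|^2\big|\le2\delta\qquad\text{for all }u=v^U.\tag{13}$$
Choose $i$ to maximize $J(v_i)$, so that $J(v_j)\le k/2$ for all $j\ne i$. Put
$$U=T\cap\operatorname{supp}v_i,\qquad a=|U|/k,\qquad u=v^U,\qquad H=vv^{\mathrm T}-uu^{\mathrm T}.$$
By (11), $\operatorname{tr}(HM)\ge1-a^2-2\delta$. Spike $v_i$ contributes nothing to this trace, because $u$ and $v$ agree on its support. Hence
$$\sum_{j\ne i}\phi_T(v_j)+\operatorname{tr}(H\Gamma)\ge1-a^2-3\delta.\tag{14}$$

We have $\|H\|_F^2=1-a^2$. Applying (13) to $v$, $u$ and $v-u$ gives $|u^{\mathrm T}\Sigma v-a|\le3\delta$. Therefore
$$\tau=(v^{\mathrm T}\Sigma v)^2+(u^{\mathrm T}\Sigma u)^2-2(u^{\mathrm T}\Sigma v)^2\le1-a^2+C\delta.$$
From here to the end of the proof, $C$ is an absolute constant.

Now fix $(i,U)$. Consider the event that $T\cap\operatorname{supp}v_i=U$, that $J(v_j)\le k/2$ for all $j\ne i$, and that (13) and (14) hold. Apply the exponential Markov inequality to (14) with $\theta=2(1-\delta)h$. First integrate over $\Gamma$ given $\mathbf v$, using (10) and the bound on $\tau$. Then integrate over the independent spikes. Spike $v_i$ contributes at most $q^{-|U|}=e^{-ah}$, and the others together contribute $e^{o(h)}$ by part 3 of Lemma 5. The event thus has probability at most
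$$\exp\{-ah-\theta(1-a^2-3\delta)+h(1-a^2+C\delta)+o(h)\}\le\exp[-h\{1+a-a^2-C\delta-o(1)\}].$$
Since $a\ge a^2$, and there are only $m2^k=e^{o(h)}$ pairs $(i,U)$, the spike $v$ passes with probability at most $\exp[-h\{1-C\delta-o(1)\}]$.

*Step 5: from the test to information.* Let $P$ be the probability of passing under the joint law of $v_1$ and $(S,Y)$. Let $Q$ be that probability under the product of their marginal laws. Data processing and Steps 3 and 4 give
$$\mathcal I(v_1;S,Y)\ge P\log(1/Q)-\log2\ge\{1-C\delta-o(1)\}h.$$
Letting $\delta\downarrow0$ proves the lemma. ∎

**Lemma 5.** *Let $w$ be a uniform spike. The following hold uniformly over spikes $v$ and sets $U\subset\operatorname{supp}v$.*

1. *$\Pr\{J(w)>k/2\}\le2^ke^{-h/2}$.*
2. *For fixed $C>0$, $\mathrm E\,e^{-Ch\phi_U(w)}\le1+o(h/m)$.*
3. *For fixed $\delta\in(0,1)$, $\mathrm E\big[e^{2(1-\delta)h\phi_U(w)}1\{J(w)\le k/2\}\big]\le1+o(h/m)$.*

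*Proof.* For $j\in\operatorname{supp}v$, let $\xi_j$ be $k$ times the product of the $j$th entries of $v$ and $w$. These variables are independent and symmetric. They take values in $\{0,\pm1\}$ and are nonzero with probability $1/q$. Part 1 is a union bound over the set of nonzero $\xi_j$.

Put $Z=\sum_{j\in U}\xi_j$ and $J_U=\sum_{j\in U}\xi_j^2$, so that $k^2\phi_U=Z^2-J_U$. If $t=O\{(\log q)/k\}$, then (6) gives, for each fixed $C_1$ and a corresponding constant $C_2$,
$$(tk/q)^2e^{C_1t}=O(q^{C_2/k}h^2/p^2)=o(h/m).\tag{15}$$

For part 2, take $t=Ch/k^2$. Given $J_U$, the variable $Z^2-J_U$ has mean zero and variance $2J_U(J_U-1)$, and it is at least $-J_U$. Taylor's theorem and the binomial law of $J_U$ give
$$\mathrm E\,e^{-t(Z^2-J_U)}\le1+t^2\,\mathrm E\{J_U(J_U-1)e^{tJ_U}\}\le1+(tk/q)^2e^{2t}\exp\{k(e^t-1)/q\}.$$
Since $k(e^t-1)/q\le C(\log q)q^{C/k-1}\to0$, part 2 follows from (15).

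For part 3, we first need a tail bound. Let $Z'$ be the sum of any fixed subset of the $\xi_j$. Let $0\le z\le k/2$, and put $y=2z/k$. Using $\cosh(y\log q)-1\le y^2q/2$, the Chernoff bound with parameter $y\log q$ gives
$$\Pr(|Z'|\ge z)\le2\exp\{-2z^2(\log q-1)/k\}.$$
Take $t=2(1-\delta)(\log q)/k$. Integrating this tail bound shows that, for large $q$,
$$\mathrm E\big[e^{(1+\delta/2)tZ'^2}1\{|Z'|\le k/2\}\big]\le C_\delta.\tag{16}$$

Let $F(z)=e^{tz^2}$. The inequality $e^y\le1+ye^y$ bounds the expectation in part 3 by
$$1+t\sum_{i,j\in U,\ i\ne j}\mathrm E\big[\xi_i\xi_jF(Z)\,e^{-tJ_U}1\{J(w)\le k/2\}\big].$$
Fix a pair $(i,j)$, and let $Z'=Z-\xi_i-\xi_j$. Condition on all the other variables, and on the event $\xi_i\xi_j\ne0$, which has probability $q^{-2}$. The factor $e^{-tJ_U}1\{J(w)\le k/2\}$ does not depend on the two remaining signs, and it is at most $1\{|Z'|\le k/2\}$. Averaging $\xi_i\xi_jF(Z)$ over those signs gives
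$$\tfrac14\{F(Z'+2)+F(Z'-2)-2F(Z')\}=F''(z)$$
for some $z$ with $|z-Z'|\le2$. For such $z$,
$$0\le F''(z)=2t(1+2tz^2)e^{tz^2}\le C_\delta\,t\,e^{C_\delta t}\,e^{(1+\delta/2)tZ'^2}.$$
By (16), the expectation in part 3 is at most $1+C_\delta(tk/q)^2e^{C_\delta t}$. This is $1+o(h/m)$ by (15). ∎
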